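# Single-Scenario Facet Preservation: A Counterexample and a Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when a single-scenario inequality defines a facet of the convex hull of the extensive form of a two-stage stochastic mixed-integer program, assuming that this hull is full-dimensional. Karagoz, Mildebrath and Schaefer state that two conditions on projections are necessary and sufficient. We show by a three-variable example that they are not sufficient, so their theorem cannot be proved as stated. We then strengthen the second condition and obtain an equivalence under the original hypotheses. The proof is one application of the rank–nullity theorem, and it also yields the necessity of the original conditions. The original equivalence does hold if every other scenario has one recourse action that is feasible for all feasible first-stage decisions.

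**Keywords** stochastic programming · extensive form · facets · projection

## 1 Introduction

The extensive form of a two-stage stochastic mixed-integer program (SMIP) has one block of first-stage variables and one block of recourse variables for each scenario. Keeping only one recourse block gives a deterministic *single-scenario problem*, whose facets are often known. Every such facet gives a valid inequality for the extensive form, and one would like to know when it gives a facet.

Mildebrath et al. [3] answer this question for a stochastic single-node flow polytope. Karagoz, Mildebrath and Schaefer [2], whose work is closest to this note, consider general SMIPs with a full-dimensional convex hull. Their main result [2, Theorem 1] states that a single-scenario valid inequality defines a facet of this hull exactly when two conditions hold. First, the inequality defines a facet of the projection onto the single-scenario variables. Second, its face has a full-dimensional projection onto the remaining variables. Their argument compares the ranks of several equality subsystems. It uses eight lemmas, six of them from Balas and Oosten [1].

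The sufficiency half of that statement is false. An equation can link the two groups of variables on the face without being visible in either projection. We therefore cannot give a simpler proof of the statement as printed. We give a short proof of its true half and of a corrected equivalence. We know of no earlier correction. For SMIPs with a full-dimensional convex hull, we do the following:

1. We give a counterexample to sufficiency with three variables, relatively complete recourse, and randomness only in the right-hand side.
2. We strengthen the second condition and prove an equivalence, with no further assumption on the SMIP. The same proof shows that both original conditions are necessary.
3. We prove the original equivalence when each other scenario has a recourse action that is feasible for all feasible first-stage decisions.
4. We recover several applications from [2], including simple recourse, slack recourse, and a facility location model.

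The ingredients are classical. Our identity (2) is the projection formula of Balas and Oosten [1] (see [2, Lemma 3]), written with directions instead of equality subsystems. The necessity of the first condition is due to [3] (see [2, Lemma 8]). Perturbing one coordinate at a time is a standard device in facet proofs [4], and it is also used in the appendix of [2]. None of our proofs relies on a result from these works.

## 2 Necessary and Sufficient Conditions for a Single-Scenario Inequality to Define a Facet

We follow the notation of [2]. Strict inequalities between vectors are componentwise, and $e_j$ is the $j$-th unit vector. Let $\Omega$ be a finite set of scenarios and let $n_1,n_2\ge1$. For rational data and $k\in\Omega$, define

$$
\begin{aligned}
X&=\{x\in\mathbb R_+^{n_1-l_1}\times\mathbb Z_+^{l_1}\mid Ax\ge b\},\\
Y(x,k)&=\{y\in\mathbb R_+^{n_2-l_2}\times\mathbb Z_+^{l_2}\mid T^kx+W^ky\ge h^k\}.
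\end{aligned}
$$

The objective plays no role here. The feasible set of the extensive form is

$$
S=\{(x,(y^k)_{k\in\Omega})\mid x\in X,\ y^k\in Y(x,k)\ \ \forall k\in\Omega\}, \tag{1}
$$

and that of scenario $\omega$ alone is $S^\omega=\{(x,y^\omega)\mid x\in X,\ y^\omega\in Y(x,\omega)\}$. Put $P=\operatorname{conv}(S)$ and $P^\omega=\operatorname{conv}(S^\omega)$. As in [2], **we assume throughout that $P$ is full-dimensional.**

**Definition 1** The SMIP has *relatively complete recourse* if $Y(x,k)\neq\varnothing$ for all $k\in\Omega$ and $x\in X$. It has *complete recourse* if this holds for all $k\in\Omega$ and $x\in\mathbb R^{n_1}$.

Fix $\omega\in\Omega$ and split the variables as

$$
z=(x,y^\omega)\in\mathbb R^p,\qquad v=(y^k)_{k\ne\omega}\in\mathbb R^q,
$$

where $p=n_1+n_2$ and $q=(|\Omega|-1)n_2$. Consider an inequality

$$
\alpha x+\beta y^\omega\ge\tau,\qquad(\alpha,\beta)\ne0, \tag{F}
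$$

that is valid for $P^\omega$. It is valid for $P$ and for $\operatorname{proj}_z(P)$, because $\operatorname{proj}_z(S)\subseteq S^\omega$. Let $H\subset\mathbb R^{p+q}$ be the hyperplane on which (F) is tight, and let $G=P\cap H$. Thus (F) defines a facet of $P$ if and only if $\dim G=p+q-1$.

Theorem 1 of [2] asserts that this happens if and only if both of the following hold.

- **Condition 1.** (F) defines a facet of $\operatorname{proj}_z(P)$.
- **Condition 2.** $\dim\operatorname{proj}_v(G)=q$.

**Example 1 (Conditions 1 and 2 are not sufficient)** Let $\Omega=\{1,2\}$, $\omega=1$ and $n_1=n_2=1$. Let $S$ consist of the points $(x,y^1,y^2)\in\mathbb Z_+^3$ with

$$
x\le2,\qquad x-1\le y^1\le\tfrac32x,\qquad x\le y^2\le\tfrac32x .
$$

The two scenarios differ only in one right-hand side. The recourse is relatively complete, as the table shows.

| $x$ | $Y(x,1)$ | $Y(x,2)$ |
|---|---|---|
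| $0$ | $\{0\}$ | $\{0\}$ |
| $1$ | $\{0,1\}$ | $\{1\}$ |
| $2$ | $\{1,2,3\}$ | $\{2,3\}$ |

The points $(0,0,0)$, $(1,0,1)$, $(1,1,1)$, $(2,1,3)$ of $S$ are affinely independent, so $\dim P=3$. Let (F) be $y^1\ge0$. It is tight at exactly two points of $S$, and hence

$$
G=\operatorname{conv}\{(0,0,0),(1,0,1)\}.
$$

The face that (F) defines on the polygon $\operatorname{proj}_{(x,y^1)}(P)$ is the edge $[0,1]\times\{0\}$, so Condition 1 holds. We have $\operatorname{proj}_{y^2}(G)=[0,1]$, so Condition 2 holds. But $\dim G=1$, and a facet of $P$ has dimension $2$.

*Remark 1* The proof in [2] fails at the step $\bar r_{P\cap H}=0$ of its sufficiency part. That step claims that no equation satisfied on $G$ involves $v$. Condition 2 only excludes equations that involve $v$ *alone*. In Example 1, the equation $y^2=x$ holds on $G$. Example 2 in the Appendix shows that the failure also occurs with continuous variables, and that the shortfall in dimension can be arbitrarily large.

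To repair the statement, we require that $v$ can move while $z$ stays fixed.

- **Condition 2′.** For each $j=1,\dots,q$, there are two points of $G$ that differ in the coordinate $v_j$ and in no other coordinate.

**Theorem 1** *Let $P$ be full-dimensional and let (F) be valid for $P^\omega$. Then (F) defines a facet of $P$ if and only if Conditions 1 and 2′ hold. In that case Condition 2 also holds.*

*Proof* If $G=\varnothing$, then (F) defines a facet of neither $P$ nor $\operatorname{proj}_z(P)$. So assume $G\ne\varnothing$, and let

$$
L=\{t(g-g')\mid t>0,\ g,g'\in G\},\qquad K=\{u\in\mathbb R^q\mid(0,u)\in L\}.
$$

The set $G-G$ is convex and symmetric about the origin. Hence $L$ is a convex cone with $L=-L$, so it is a linear subspace, namely the one parallel to the affine hull of $G$. The rank–nullity theorem for the map $(z,v)\mapsto z$ on $L$ gives

$$
\dim G=\dim\operatorname{proj}_z(G)+\dim K. \tag{2}
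$$

Since (F) involves only $z$, the set $\operatorname{proj}_z(G)$ is the face that (F) defines on the full-dimensional set $\operatorname{proj}_z(P)$. So the first term on the right is at most $p-1$, with equality exactly when Condition 1 holds. The second term is at most $q$, with equality exactly when $e_1,\dots,e_q\in K$. By the definition of $L$, this is Condition 2′. Thus $\dim G=p+q-1$ if and only if both conditions hold.

Finally, $K\subseteq\operatorname{proj}_v(L)$, so $\dim K=q$ implies Condition 2. □

*Remark 2* For $q\ge1$, Condition 2′ is Condition 2 with $z$ held fixed. That is, it holds if and only if $\{v\mid(\bar z,v)\in G\}$ has dimension $q$ for some $\bar z$. Indeed, a convex subset of $\mathbb R^q$ of dimension $q$ contains a ball, which supplies the required pairs. Conversely, suppose that $g_j$ and $g_j+\varepsilon_j(0,e_j)$ lie in $G$, with $\varepsilon_j\neq0$, for each $j$. By convexity, $G$ contains $\bar g=\frac1q\sum_jg_j$ and every point $\bar g+\frac{\varepsilon_j}{q}(0,e_j)$. These $q+1$ points are affinely independent and have the same $z$.

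## 3 Implications of Theorem 1

We first give a class of SMIPs for which the statement of [2] is correct as printed.

**Corollary 1** *Suppose that for each $k\ne\omega$ there is a point $\bar y^k$ that lies in $Y(x,k)$ for all $x\in X$. Then (F) defines a facet of $P$ if and only if Conditions 1 and 2 hold.*

*Proof* By Theorem 1, it suffices to show that Condition 2 implies Condition 2′. Let $\bar v=(\bar y^k)_{k\ne\omega}$. The affine map $(z,v)\mapsto(z,\bar v)$ sends $S$ into $S$ and $H$ into $H$, so it sends $G$ into $G$. Hence $\operatorname{proj}_v(G)-\bar v\subseteq K$, and Condition 2 gives $K=\mathbb R^q$. □

For instance, Corollary 1 applies if zero recourse is feasible for all $x\in X$ in every scenario.

The remaining results of this section are due to [2], and they survive Example 1. In the Appendix we derive the two corollaries from Theorem 1. We use the same perturbations as [2], but no longer need to construct affinely independent families. The first result settles Condition 1.

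**Proposition 1** (cf. [2, Proposition 1]) *If $Y(x,k)\ne\varnothing$ for all $x\in X$ and $k\ne\omega$, then $\operatorname{proj}_z(P)=P^\omega$.*

### 3.1 Complete Recourse

**Corollary 2** ([2, Corollary 1]) *Suppose that for each $k\ne\omega$ some $\hat y^k\in\mathbb R_+^{n_2-l_2}\times\mathbb Z_+^{l_2}$ satisfies $W^k\hat y^k>0$. Then every inequality that defines a facet of $P^\omega$ defines a facet of $P$.*

The hypothesis holds if the columns of each $W^k$ include all unit vectors, as in the simple and slack recourse models of [2]. In that case, take $\hat y^k$ to be the indicator vector of those columns. It also holds under complete recourse if, for each $k\ne\omega$, some $\hat x\in\mathbb R^{n_1}$ satisfies $T^k\hat x<h^k$. In that case, take any $\hat y^k\in Y(\hat x,k)$.

### 3.2 Relatively Complete Recourse

**Corollary 3** ([2, Corollary 7]) *Suppose that the recourse is relatively complete, $l_2=0$ and $n_1>1$. Suppose also that $T^kx>h^k$ for all $x\in X\setminus\{0\}$ and $k\ne\omega$. Then every inequality that defines a facet of $P^\omega$ defines a facet of $P$.*

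Condition 2′ allows a different value of $z$ for each coordinate of $v$. Example 3 in the Appendix uses this freedom to treat the facility location model of [2] directly. We make no claim about Corollaries 8 and 10 of [2], on which the original treatment of that model rests.

## 4 Conclusion

When $P$ is full-dimensional, the two projection conditions of [2] are necessary for a single-scenario inequality to define a facet, but they are not sufficient. Requiring the other scenarios' variables to move while the single-scenario variables stay fixed gives an exact criterion, which follows from rank–nullity. The proof does not use the two-stage structure. It therefore applies to any valid inequality on a subset of the variables of a full-dimensional polyhedron, including full-dimensional hulls of multi-stage models.

## 5 Appendix

Call a point of $S^\omega$ *tight* if it satisfies (F) with equality. Since (F) is valid, the face it defines on $P^\omega$ is the convex hull of the tight points.

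*Proof of Proposition 1* The hypothesis gives $\operatorname{proj}_z(S)=S^\omega$, and projection commutes with taking convex hulls. □

*Proof of Corollary 2* Let (F) define a facet of $P^\omega$. Given $x\in X$, every sufficiently large integer $t$ satisfies

$$
t\hat y^k\in Y(x,k)\quad\text{and}\quad t\hat y^k+e_i\in Y(x,k)\qquad\text{for all }k\ne\omega,\ i=1,\dots,n_2 .
$$

So Proposition 1 gives Condition 1. Now take a tight point $z=(x,y^\omega)$, choose such a $t$ for this $x$, and put $v=(t\hat y^k)_{k\ne\omega}$. Then $(z,v)$ and all the points $(z,v+e_j)$ lie in $G$, which gives Condition 2′. □

*Proof of Corollary 3* Let (F) define a facet of $P^\omega$. Proposition 1 gives Condition 1. The facet has dimension $n_1+n_2-1>n_2$, so some tight point $z=(x,y^\omega)$ has $x\ne0$. Then $T^kx>h^k$ for all $k\ne\omega$. Since $l_2=0$, the points $(z,0)$ and $(z,\varepsilon e_j)$ lie in $G$ for all $j$ and all small $\varepsilon>0$. This gives Condition 2′. □

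**Example 2 (A continuous counterexample)** Let $m\ge1$, $\Omega=\{1,2\}$ and $\omega=1$. Take continuous variables $x=(x_0,\dots,x_m)\in[0,1]^{m+1}$ and $y^1,y^2\in[0,1]^m$, subject to

$$
|y^1_j-x_j|\le x_0+1,\qquad|y^2_j-x_j|\le x_0,\qquad j=1,\dots,m .
$$

Here $P=S$. This set contains the origin and $\{1\}\times[0,1]^{3m}$, so it has full dimension $3m+1$. The first family of constraints is redundant, and $y^2=(x_1,\dots,x_m)$ is always feasible. Hence $\operatorname{proj}_z(P)=[0,1]^{2m+1}$, and $x_0\ge0$ satisfies Condition 1. Its face is

$$
G=\{(x,y^1,y^2)\in[0,1]^{3m+1}\mid x_0=0,\ y^2=(x_1,\dots,x_m)\}.
$$

We have $\operatorname{proj}_{y^2}(G)=[0,1]^m$, so Condition 2 holds. Yet $\dim G=2m$, which is $m$ less than the dimension of a facet.

**Example 3 (Facility location; cf. [2, Example 5])** Take $M\ge1$ customers and $N\geq1$ plants, with demands $d_i^k>0$ and capacities $C^k>0$. Let $x\in\{0,1\}^N$, and let the continuous variables $y^k_{ij}$ satisfy

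$$
0\le y^k_{ij}\le x_j,\qquad\sum_{j=1}^Ny^k_{ij}\le1,\qquad\sum_{i=1}^Md_i^ky^k_{ij}\le C^kx_j
$$

for all values of the free indices. Zero recourse is always feasible. If $x_j=1$, it remains feasible after a single variable $y^k_{ij}$ is raised to $\min\{1,C^k/d^k_i\}$. In particular, $P$ is full-dimensional.

Let (F) define a facet of $P^\omega$. Proposition 1 gives Condition 1. For each $j$, some tight point $z$ has $x_j=1$, since otherwise the facet would satisfy the two independent equations $x_j=0$ and $y^\omega_{1j}=0$. Starting from $(z,0)\in G$, we can raise any single $y^k_{ij}$ with $k\ne\omega$ and stay in $G$. So Condition 2′ holds, and (F) defines a facet of $P$.
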